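# ATL$_{sc}$ with delayed observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking ATL with strategy contexts (ATL$_{sc}$) is decidable in finite games where all players have the same observation. This covers the case where they all receive that observation $d$ steps late. We ask how the truth of a fixed formula in a fixed game can depend on $d$, and call the set of delays $d\ge1$ under which it holds its *spectrum*. We prove that the spectra are exactly the elementary sets of positive integers. More precisely, for each $k\ge2$, formulas with $k$ nested strategy quantifiers define exactly the sets decidable in time $k$-fold exponential in $O(d)$. All these sets arise in games whose states are fully visible apart from the delay. Consequently, the existence of a suitable delay is undecidable, already for three agents and one fixed formula. In contrast, the spectra of ATL$^*$ are finite or cofinite, and replacing the delay with a sampling period yields only ultimately periodic sets.

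## 1 Introduction

Games on graphs are a standard model of systems with interacting components, and the logic ATL [AHK02] describes what coalitions of components can enforce. Its extension ATL$_{sc}$ [LM15] keeps strategies in force while nested quantifiers are evaluated. It can thus say that a player has a strategy that achieves her goal and leaves an opponent unable to achieve his.

Partial observation makes model checking undecidable for these logics. Laroussinie, Markey and Sangnier [LMS15] recovered decidability when the observation is *uniform*, that is, shared by all players. Their result was later extended to hierarchical instances [BMM17, BMM+21]. In these works the observation is given as part of the input.

A basic source of uniform partial observation is latency: everybody follows the system through the same channel, which is $d$ steps late. For each $d$, model checking is decidable by [LMS15]. But the latency is often unknown, or is a design parameter, and one then wants to know for which $d$ the specification holds.

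This is well understood for one controller facing an environment. A longer delay can only hurt the controller [CFL+21]. Fränzle, Kröger, Winter and Zimmermann [FKWZ25], building on delay games [HKT12, KZ16], compute a delay beyond which nothing changes. Related work deals with timed games [LZ25], and with classes of games whose equilibrium outcomes survive bounded delays [BB15]. With strategy contexts, however, a longer delay may also help a player, since it weakens the replies to her strategy. To our knowledge, the resulting dependence on $d$ has not been studied.

In this paper, we characterize this dependence. The sets of delays defined by formulas of quantifier depth $k\ge2$ form exactly one deterministic time class, and the union of these classes is the class of elementary sets. For instance, there are a finite game and a formula of depth two that holds if, and only if, the delay is prime. Neither the game nor the formula mentions $d$. The main step is to force a player to *measure* the delay: she must react to an event, and nobody must be able to react sooner.

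It follows that one cannot decide whether a formula holds for some delay, for all delays, or for all large delays. We also show that these questions become decidable if strategy contexts are removed, or if the state is sampled every $d$ steps instead of being delayed.

The word *spectrum* is borrowed from finite model theory, where the elementary sets appear as the spectra of higher-order logic [Ben62]. It is known that a logic with a built-in operator for an exact parametric distance can be undecidable [AELP01]. Here that distance has to be extracted from what the players cannot see. Once it is available, we amplify it with the nested counters of Stockmeyer [Sto74] and of Sistla, Vardi and Wolper [SVW87].

## 2 Definitions

### 2.1 Game structures with delayed observation

A *game* is a uniform concurrent game structure with partial observation, in the sense of [LMS15], together with an initial state. It is a tuple $\mathcal C=\langle Q,q_0,\ell,\mathrm{Agt},M,\mathrm{Edg},\sim\rangle$, where:

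- $Q$, $\mathrm{Agt}$ and $M$ are finite sets of states, agents and moves, and $q_0\in Q$;
- $\ell$ labels states with atomic propositions;
- $\mathrm{Edg}\colon Q\times M^{\mathrm{Agt}}\to Q$ is the transition table;
- $\sim$ is an equivalence relation on $Q$, common to all agents.

The game is *fully observable* if $\sim$ is equality. We may give different sets of moves to different agents, by taking their product for $M$ and letting $\mathrm{Edg}$ read the relevant components.

A *history* is a finite path $\rho=q_0\dots q_n$ from the initial state. The moves played after it are those of *round* $n$, and they determine the state at position $n+1$. We let $O=Q/{\sim}$ and $\mathrm{obs}(\rho)=[q_1]\dots[q_n]\in O^*$.

**Definition 1.** Let $d\ge0$. A strategy $f$, mapping histories to moves, is *$d$-delayed* if $f(q_0\dots q_n)=f(q'_0\dots q'_n)$ whenever $q_i\sim q'_i$ for all $0\le i\le n-d$.

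A *context* $f_B$ assigns a strategy to each agent of a coalition $B$. Its *outcomes* after $\rho$ are the infinite paths extending $\rho$ in which every further step is produced by a move vector that agrees with $f_B$. Agents outside $B$ move arbitrarily. When convenient, we regard these move vectors as part of the outcome. The context $g_A\circ f_B$ uses $g_A$ on $A$ and $f_B$ on $B\setminus A$.

### 2.2 ATL with strategy contexts

The state formulas $\varphi$ and path formulas $\psi$ of ATL$^*_{sc}$ are given by

$$\varphi::=P\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle A\rangle\psi\mid(\!|A|\!)\varphi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi .$$

Since the set of agents is known, we omit complement coalitions. We write $\rho\models^d_{f_B}\varphi$ when $\varphi$ holds after $\rho$, in context $f_B$ and under delay $d$. Boolean and temporal operators have their usual meaning, and:

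- $\rho\models^d_{f_B}(\!|A|\!)\varphi$ if $\varphi$ holds after $\rho$ once the strategies of $A$ are removed from the context;
- $\rho\models^d_{f_B}\langle A\rangle\psi$ if there are $d$-delayed strategies $g_A$ such that every outcome of $g_A\circ f_B$ after $\rho$ satisfies $\psi$, from the last position of $\rho$ and in context $g_A\circ f_B$.

We write $\mathcal C\models^d\varphi$ if $\varphi$ holds after $q_0$ in the empty context. The *depth* of a formula is its maximal number of nested quantifiers $\langle A\rangle$.

In the fragment ATL$_{sc}$, path formulas are restricted to $\mathbf X\varphi$, $\varphi\,\mathbf U\,\varphi$ and their negations. In the fragment ATL$^*$, each quantifier is immediately preceded by $(\!|\mathrm{Agt}|\!)$.

**Remark 2.** The relation $\models^d$ is the semantics of [LMS15] in another uniform game. A state of that game records the last $d+1$ states of $\mathcal C$, initially padded with blanks, and the agents observe the class of the oldest one.

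### 2.3 Delay spectra

**Definition 3.** The *spectrum* of $\varphi$ in $\mathcal C$ is $\mathrm{Sp}(\mathcal C,\varphi)=\{d\ge1\mid\mathcal C\models^d\varphi\}$.

**Example 4.** Fix $n$, and consider a fully observable game in which agent $e$ chooses a bit in round $0$. The state stores this bit and counts the first $n+1$ rounds. For $1\le i\le n$, proposition $P_i$ holds only at position $i+1$, and it holds there exactly when agent $a$ repeats the bit in round $i$. Then $\langle a\rangle\mathbf F P_i$ holds if, and only if, $d<i$. Taking Boolean combinations, every finite or cofinite set is the spectrum of a formula of depth one.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. Let $\mathsf E_k$ be the class of sets $S$ of positive integers such that, for some constant $c$, whether $d\in S$ is decidable in deterministic time $\exp_k(cd)$. The union of these classes is the class of *elementary* sets. Our main result is the following.

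**Theorem 5.** *Let $k\ge2$, and let $S$ be a set of positive integers. The following are equivalent:*

1. *$S$ is the spectrum of an ATL$^*_{sc}$ formula of depth at most $k$ in some game;*
2. *$S$ is the spectrum of an ATL$_{sc}$ formula of depth at most $k$ in some fully observable game;*
3. *$S\in\mathsf E_k$.*

*In particular, the spectra are exactly the elementary sets.*

Clearly (2) implies (1). Section 3 proves that (1) implies (3), and Section 4 that (3) implies (2).

### 2.4 Tree automata in a nutshell

We use parity automata on infinite trees of fixed branching degree. Alternating automata are closed under Boolean operations with a linear number of states. Nondeterministic automata are closed under projection with no additional states.

By the simulation theorem [MS95], an alternating automaton with $n$ states has an equivalent nondeterministic one with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ priorities. It can be computed in time polynomial in $2^{\mathrm{poly}(n)}$ and in the size of the given automaton.

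Finally, a parity game of size $m$ with $p$ priorities can be solved in time $m^{O(p)}$.

## 3 Model checking under a given delay

As in [LMS15], we encode strategies as labelings of the tree $O^*$ of observations. To account for the delay, each node carries a queue of forthcoming moves, as in [CFL+21].

A *plan* is a map $F\colon O^*\to M^{\{0,\dots,d\}}$ such that $F(\gamma o)[i]=F(\gamma)[i+1]$ for all $\gamma\in O^*$, $o\in O$ and $i<d$. It *induces* the strategy $\rho\mapsto F(\mathrm{obs}(\rho))[0]$.

**Lemma 6.** *The strategies induced by plans are exactly the $d$-delayed strategies. For each node $\gamma$, the subtrees of plans rooted at $\gamma$ are exactly the plans.*

*Proof.* Write $\gamma|_m$ for the prefix of $\gamma$ of length $\max(m,0)$. If $|\gamma|=n$, then $F(\gamma)[0]=F(\gamma|_{n-d})[\min(n,d)]$, so induced strategies are $d$-delayed. Conversely, the move of a $d$-delayed strategy in round $n$ has the form $g(n,\mathrm{obs}(\rho)|_{n-d})$ for some total function $g$. This strategy is induced by the plan $F(\gamma)[i]=g(|\gamma|+i,\gamma|_{|\gamma|+i-d})$.

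A subtree of a plan is a plan. Conversely, given a plan $G$ and any move $m$, label a new root with $(m,G(\varepsilon)[0],\dots,G(\varepsilon)[d-1])$ and attach a copy of $G$ in every direction. The result is a plan. Repeating this $|\gamma|$ times gives a plan whose subtree at $\gamma$ is $G$. ∎

In the next statement, the constants hidden in $O(d)$ depend only on $\mathcal C$ and $\varphi$.

**Proposition 7.** *Given a state formula $\varphi$, a coalition $B$, a state $q$ and a delay $d\ge0$, one can build an alternating parity tree automaton $\mathcal A(\varphi,B,q)$ with the following property. For every history $\rho$ ending in $q$, and all plans $F_B$ inducing a context $f_B$,*

$$\rho\models^d_{f_B}\varphi\iff\mathcal A(\varphi,B,q)\text{ accepts the subtree of }F_B\text{ at }\mathrm{obs}(\rho).$$

*If $\varphi$ has depth $j\ge1$ and $d\ge1$, the automaton has $\exp_j(O(d))$ states and $\exp_{j-1}(O(d))$ priorities, and it is built in time $\exp_j(O(d))$.*

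*Proof.* We use induction on $\varphi$. For an atomic proposition, the automaton accepts all trees or none, depending on $\ell(q)$. Boolean operators are handled by the closure properties. For $(\!|A|\!)\varphi'$, we use $\mathcal A(\varphi',B\setminus A,q)$ and ignore the other components of the input.

Let $\varphi=\langle A\rangle\psi$ have depth $j$, and see $\psi$ as an LTL formula over its maximal state subformulas $\varphi_1,\dots,\varphi_r$. The automaton guesses labelings $G_A$, which replace any input components for $A$. It also guesses a labeling $\lambda$ of the nodes with subsets of $Q\times\{1,\dots,r\}$. It checks three conditions:

1. The labelings $G_A$ are plans.
2. At each node, $(q',i)$ belongs to $\lambda$ exactly when $\mathcal A(\varphi_i,A\cup B,q')$ accepts the subtree at that node.
3. Let $q'_0q'_1\dots$ be any path from $q$, and let $\gamma_n=[q'_1]\dots[q'_n]$. If each step $n$ can be produced with the agents of $A\cup B$ playing entry $0$ of their labels at $\gamma_n$, then the path satisfies $\psi$. Here $\varphi_i$ is taken to hold at position $n$ when $(q'_n,i)\in\lambda(\gamma_n)$.

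By Lemma 6 and the induction hypothesis, such labelings exist exactly when $\rho\models^d_{f_B}\varphi$.

Condition 3 is checked by running a Büchi automaton for $\neg\psi$ universally along all these paths, with the dual acceptance condition. This takes a number of states independent of $d$. Conditions 2 and 3 together are therefore checked by an alternating automaton with $O(1)$ states if $j=1$, and $\exp_{j-1}(O(d))$ states otherwise.

We make this automaton nondeterministic and take its product with a deterministic safety automaton for Condition 1, which has $2^{O(d)}$ states. We then project away $G_A$ and $\lambda$. The stated bounds follow. ∎

**Corollary 8.** *If $\varphi$ has depth at most $k$, with $k\ge2$, then $\mathrm{Sp}(\mathcal C,\varphi)\in\mathsf E_k$.*

*Proof.* The automaton $\mathcal A(\varphi,\emptyset,q_0)$ has a one-letter alphabet. Acceptance of its only input is a parity game of size $\exp_k(O(d))$ with $\exp_{k-1}(O(d))$ priorities. Since $k\ge2$, this game is solved in time $\exp_k(O(d))$. ∎

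## 4 From Turing machines to spectra

Fix $k\ge2$ and $S\in\mathsf E_k$. Deterministic time $t(n)\ge n$ is contained in alternating space $\log t(n)$ [CKS81]. Hence there are an integer $c\ge1$ and a one-tape alternating Turing machine $\mathcal M$ that accepts $1^d$ exactly when $d\in S$, using at most $\exp_{k-1}(cd)$ cells. We assume that each non-halting configuration has two successors, possibly equal, numbered $0$ and $1$. Let

$$K=2^c,\qquad N_0=d,\qquad N_{j+1}=N_j\cdot K^{N_j},\qquad N=N_{k-1}.$$

Then $N\ge\exp_{k-1}(cd)$ and $N>d$. We write configurations as words of length $N$, with the control state attached to the scanned cell.

We build a fully observable game $\mathcal C_{\mathcal M}$ and a formula $\Phi_k$, neither of which depends on $d$. Throughout the analysis, $d\ge1$ is arbitrary and all strategies are $d$-delayed.

### 4.1 The game

The agents are $a,b,e,p_1,\dots,p_{k-1}$. Informally, $a$ writes a computation of $\mathcal M$, agent $b$ makes the universal choices, and the agents $p_j$ look for errors. What they write is not recorded in the state, so they cannot react to one another's letters. It is inspected only on side branches, called *probes*, which $e$ may open. (Reading strategies on side branches is also used in the lower bounds of [LM15].)

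In each round, every agent $p\ne e$ plays a *letter* from a finite alphabet $\Sigma_p$, specified below. Together these form a *joint letter*. Some letters of $a$ are *final*, and so are the joint letters containing them. In addition, $a$ chooses whether to *ring* a bell, $b$ chooses a *direction* in $\{0,1\}$, and $e$ chooses whether to open a probe.

A *window* is a word $s\sigma_0\dots\sigma_n$, where $s\in\{\iota,0,1\}$, $n\ge1$, and the $\sigma_i$ are joint letters. A *test* is a regular set of windows. We will define finitely many tests. Let $\mathcal D$ be the product of complete deterministic automata recognizing them.

The game has three *main states* $\iota,0,1$, of which $\iota$ is initial. It also has a sink $\mathit{err}$ and, for each state $r$ of $\mathcal D$, a state $\mathit{probe}(r)$ and a sink $\mathit{out}(r)$. When the joint letter is $\sigma$, the transitions are as follows.

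- From a main state $s$: if $a$ rings, go to $\mathit{err}$. Otherwise, if $e$ opens a probe, go to $\mathit{probe}(r)$, where $r$ is the state of $\mathcal D$ after reading $s\sigma$. Otherwise go to the main state given by the direction of $b$.
- From $\mathit{probe}(r)$: if $a$ rings, go to $\mathit{out}(r)$. Otherwise go to $\mathit{probe}(r')$, where $r'$ is the $\sigma$-successor of $r$.

Thus a probe opened in round $t$ and closed by the bell in round $t'$ reads the letters of rounds $t,\dots,t'-1$.

For each test $\theta$, proposition $\mathit{fail}_\theta$ labels those sinks $\mathit{out}(r)$ for which the word read is not in $\theta$. It also labels $\mathit{err}$. Proposition $\iota$ labels the initial state, which is never visited again. All our formulas have the form

$$\mathrm{Pass}(A,\theta,\xi)=\langle A\rangle\,\mathbf G\big(\neg\mathit{fail}_\theta\wedge(\iota\to\xi)\big)$$

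and are evaluated at $\iota$. Such a formula says that $A$ can update the context so that no outcome visits $\mathit{fail}_\theta$, and $\xi$ holds at $\iota$ in the new context.

A *branch* is a path $\beta=\beta_0\beta_1\dots\in\iota\{0,1\}^\omega$. A strategy $f$ *writes* along $\beta$ the infinite word whose letter at position $t$ is the letter of $f(\beta_0\dots\beta_t)$. A strategy of $b$ selects one branch through its directions. Any branch can be selected, and any word written, by a strategy that depends only on the round number.

We repeatedly use the following consequence of Definition 1.

> $(*)$ If an outcome agrees with $\beta$ up to position $t$, then each agent of the context plays on it the same moves as along $\beta$, up to and including round $t+d$.

In particular, if $a$ never rings along $\beta$, then a probe opened from $\beta$ in round $t$ cannot be closed before round $t+d+1$.

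### 4.2 Measuring the delay

Consider strategies $f_a$ and $f_b$, and let $\beta$ be the branch selected by $f_b$. The pair $(f_a,f_b)$ is *calibrated* if:

- $f_a$ never rings along $\beta$;
- $f_a$ writes a final letter along $\beta$, the first one being at a position that we denote by $T$;
- on every outcome of $(f_a,f_b)$ where a probe is opened in a round $t\le T$, agent $a$ rings in round $t+d+1$.

For such a pair, each of these probes reads exactly $d+1$ letters. By $(*)$, they are the letters that the agents of the context write along $\beta$.

We enforce calibration through a race, in which $b$ tries to announce a probe before $a$ does. Let $\Sigma_b=\{\circ,\star,\bullet,!\}$. The letter $\star$ marks the round that $b$ chooses for the race, $\circ$ and $\bullet$ come before and after it, and $!$ is the announcement. A window $s\sigma_0\dots\sigma_n$, in which $b$ has the letters $b_0,\dots,b_n$, belongs to the test $\theta_{\rm race}$ if:

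- **(r1)** $b_0\ne{!}$, and $b_0\in\{\circ,\star\}$ when $s=\iota$;
- **(r2)** if $b_0=\circ$, then $\sigma_0$ is not final and $b_1\in\{\circ,\star\}$;
- **(r3)** if $b_0=\star$, then $b_n={!}$.

Let
$$\mathrm{Race}=\mathrm{Pass}(\{b,p_1,\dots,p_{k-1}\},\theta_{\rm race},\top).$$
For a branch $\beta$, let $g_\beta$ be the strategy of $b$ that plays direction $\beta_{t+1}$ and letter $\star$ in every round $t$.

**Lemma 9.** *Let $f_a$ be a strategy that never rings along any branch.*

1. *If $\mathrm{Race}$ is false in context $f_a$, then $(f_a,g_\beta)$ is calibrated for every branch $\beta$.*
2. *Suppose that $f_a$ writes a final letter along every branch, and that it rings in round $t+d+1$ whenever a probe is opened in a round $t$. Then $\mathrm{Race}$ is false in context $f_a$.*

*Proof.* (1) Assume that $(f_a,g_\beta)$ is not calibrated. We show that $\mathrm{Race}$ holds. By $(*)$, every probe that closes reads at least $d+1\ge2$ letters.

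If $f_a$ writes no final letter along $\beta$, let $b$ select $\beta$ and always play $\circ$. Then every window passes the test.

Otherwise, some outcome of $(f_a,g_\beta)$ opens a probe in a round $t\le T$, with joint letter $\sigma$, and $a$ does not ring in round $t+d+1$. Let each $p_j$ constantly play its component of $\sigma$. Let $b$ select $\beta$ and play the word $\circ^t\star\bullet^\omega$, with one exception: if a probe was opened in round $t$, it plays $!$ from round $t+d+1$ on. This strategy is $d$-delayed, since the states at positions $t$ and $t+1$ reveal whether that probe was opened.

Probes opened in rounds other than $t$ pass the test if they close, because no letter before position $t$ is final. A probe opened in round $t$ starts with $\sigma$, so the history up to position $t+1$ is that of the outcome above. Hence $a$ again does not ring in round $t+d+1$. Either this probe never closes, or the last letter of $b$ that it reads is $!$. In both cases $\mathit{fail}_{\theta_{\rm race}}$ is avoided.

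(2) Suppose that the coalition avoids $\mathit{fail}_{\theta_{\rm race}}$, and let $w_b$ be the word that $b$ writes along the branch it selects. For each $t$, a probe opened in round $t$ closes after reading $w_b(t)\dots w_b(t+d)$. By (r1), the letter $!$ does not occur in $w_b$. By (r1) and (r2), we have $w_b(t)=\star$ for some $t\le T$. Then (r3) gives $w_b(t+d)={!}$, a contradiction. ∎

### 4.3 Checking regular constraints

The letters of $a$ and of the $p_j$ are tuples. They consist of *data components*, listed in Section 4.4, and of *run components*, which we introduce now.

A *constraint* is a pair $(L,W)$, where $L$ is a regular set of finite words of joint letters and $W$ is a regular set of windows. Both refer only to data components. Given a calibrated pair, the joint word $w$ written along its branch $\beta$ *satisfies* $(L,W)$ if

$$w(0)\dots w(T)\in L\qquad\text{and}\qquad\beta_t\,w(t)\dots w(t+d)\in W\ \text{ for all }t\le T.$$

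To make an agent $p$ responsible for this constraint, take a deterministic automaton for $L$, with state set $R$ and transition function $\delta$. Add to $\Sigma_p$ a run component with values in $R\cup\{\mathit{idle}\}$. A window $s\sigma_0\dots\sigma_n$, in which this component has the values $r_0,\dots,r_n$, belongs to the test $\theta(p,L,W)$ if:

- when $s=\iota$, the value $r_0$ is the initial state;
- when $r_0\ne\mathit{idle}$, the window is in $W$, and $\delta(r_0,\sigma_0)$ is accepting if $\sigma_0$ is final and equals $r_1$ otherwise.

The run component is *canonical* if, at each position $t\le T$, it holds the state reached on $w(0)\dots w(t-1)$, and it is $\mathit{idle}$ after position $T$.

**Lemma 10.** *Let $\theta=\theta(p,L,W)$. Consider a context containing a calibrated pair, a strategy for $p$, and strategies for all agents whose letters are read by $L$ or $W$. If no outcome visits $\mathit{fail}_\theta$, then the word written along $\beta$ satisfies $(L,W)$. The converse holds if the run component is canonical.*

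*Proof.* For each $t\le T$, agent $e$ can open a probe in round $t$. On all components that matter, this probe reads $\beta_t\,w(t)\dots w(t+d)$. Suppose that all these windows pass the test. By induction on $t\le T$, the run component follows the automaton for $L$ and is not idle. Hence the windows are in $W$, and the test at position $T$ gives $w(0)\dots w(T)\in L$.

Conversely, if $(L,W)$ is satisfied and the run component is canonical, then these windows pass. Later windows begin with a main state other than $\iota$ and an idle letter, so they pass whatever their length. The state $\mathit{err}$ is not visited, since $a$ does not ring along $\beta$. ∎

### 4.4 Counters and configurations

The data components of $a$ are:

- a bit telling whether the letter is final;
- an *echo* $h\in\{\iota,0,1\}$;
- for each $0\le j<k$, a mark $\#_j$ (present or absent) and two symbols $x_j$ and $y_j$.

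For $j<k-1$, the symbols $x_j,y_j$ are digits in base $K$. For $j=k-1$, they are configuration symbols. Cutting a word after each mark $\#_j$ divides it into *$j$-blocks*. Numbers are written with the least significant digit first.

The component $y_j$ is meant to repeat the contents of $x_j$ on the previous $j$-block. With this in mind, let $L_a$ be the set of words such that:

- **(g1)** The last letter carries all the marks.
- **(g2)** For $j<k-1$, the number spelled by $x_j$ is $0$ on the first $j$-block. On any other $j$-block, of length $m$ say, it is the number spelled by $y_j$ plus one, modulo $K^m$. The mark $\#_{j+1}$ occurs exactly at the ends of the $j$-blocks on which all digits of $x_j$ are $K-1$.
- **(g3)** On the first $(k-1)$-block, $x_{k-1}$ is the initial configuration for input $1^m$, where $m$ is the length of the first $0$-block. On any other $(k-1)$-block, $y_{k-1}$ is a non-halting configuration and $x_{k-1}$ is one of its successors. If $y_{k-1}$ is universal, this is the successor whose number is the echo of the first letter of the block. On the last $(k-1)$-block, $x_{k-1}$ is halting and accepting.

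These conditions only compare components at bounded distance, or carry finitely much information through a block. So $L_a$ is regular. Let $W_a$ be the set of windows $s\sigma_0\dots\sigma_n$ such that:

- **(w1)** $h(\sigma_n)=s$ and $y_0(\sigma_n)=x_0(\sigma_0)$;
- **(w2)** exactly one of $\sigma_0,\dots,\sigma_{n-1}$ carries $\#_0$, and it is $\sigma_{n-1}$ when $s=\iota$.

For $1\le j\le k$, the word of $a$ is *$j$-correct* if it satisfies $(L_a,W_a)$ and

$$y_i(t+N_i)=x_i(t)\qquad\text{for all }i<j\text{ and }0\le t\le T-N_i .$$

By (w1), a word satisfying $(L_a,W_a)$ is $1$-correct. By (w2) and (g1), its $0$-blocks up to position $T$ have length $d=N_0$.

Induction on $i$, using (g2), then shows the following for a $j$-correct word and each $i<\min(j,k-1)$. Up to position $T$, the successive $i$-blocks count $0,1,2,\dots$ modulo $K^{N_i}$ in component $x_i$, and so the $(i+1)$-blocks have length $N_{i+1}$.

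It remains to compare positions at distance $N_j$ for $1\le j<k$. This is the task of $p_j$. Its data components are a *flag* in $\{0,1\}$ and a pair $z_j$ made of a digit and a bit. Let $(u,v)$ be either $(x_j,y_j)$ or, if $j<k-1$, the pair $(z_{j+1},z_{j+1})$. The regular language $L_j(u,v)$ requires that:

- exactly two positions $t<t'$ are flagged, and they lie in consecutive $j$-blocks;
- throughout the two $(j-1)$-blocks containing $t$ and $t'$, the digit of $z_j$ equals $x_{j-1}$ and the bit of $z_j$ equals the flag;
- $u(t)\ne v(t')$.

Let $W_1$ require $z_1(\sigma_0)=z_1(\sigma_n)$, and let $W_j$ contain all windows for $j\ge2$. We define

$$\theta_j(u,v)=\theta\big(p_j,L_j(u,v),W_j\big),\qquad\mathrm{Diff}_j(u,v)=\mathrm{Pass}\big(\{p_j\},\theta_j(u,v),\xi_j\big),$$

where $\xi_1=\top$ and $\xi_j=\neg\mathrm{Diff}_{j-1}(z_j,z_j)$ for $j\ge2$. The formula $\mathrm{Diff}_j(u,v)$ has depth $j$.

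**Lemma 11.** *Let $1\le j<k$. Consider a context containing a calibrated pair and a strategy for the agent who writes $u$ and $v$. Assume that the word of $a$ is $j$-correct. Then $\mathrm{Diff}_j(u,v)$ holds if, and only if, $u(t)\ne v(t+N_j)$ for some $0\le t\le T-N_j$.*

*Proof.* We use induction on $j$. Suppose that $\mathrm{Diff}_j(u,v)$ holds, and fix a witnessing strategy of $p_j$. By Lemma 10, the constraint $(L_j(u,v),W_j)$ is satisfied. Moreover, $z_j$ has period $N_{j-1}$ on $[0,T]$. For $j=1$ this follows from $W_1$, and for $j\ge2$ it follows from $\xi_j$ and the induction hypothesis.

So $z_j$ has the same contents on the two $(j-1)$-blocks containing the flagged positions $t$ and $t'$. Its digits show that these blocks carry the same counter value. Its bits show that $t$ and $t'$ have the same offset in them. Hence $t\equiv t'\pmod{N_j}$. As the two positions lie in consecutive $j$-blocks, $t'=t+N_j$, and therefore $u(t)\ne v(t+N_j)$.

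Conversely, suppose that $u(t)\ne v(t+N_j)$ with $t+N_j\le T$. Let $p_j$ flag $t$ and $t+N_j$. Let $z_j$ repeat forever the counter digits of the $(j-1)$-block containing $t$, with the bit set exactly at the offset of $t$. Complete this word with the canonical run component, and let $p_j$ play it according to the round number. The constraint is satisfied, so no outcome fails the test, by Lemma 10. If $j\ge2$, then $\xi_j$ holds by the induction hypothesis, because $z_j$ has period $N_{j-1}$. ∎

### 4.5 The formula

All alphabets and tests have now been defined, and hence so has $\mathcal C_{\mathcal M}$. Let

$$\mathrm{Error}_j=\mathrm{Pass}\big(\{b,p_j\},\theta_j(x_j,y_j),\xi_j\big).$$

This formula holds in context $f_a$ exactly when $\mathrm{Diff}_j(x_j,y_j)$ holds in context $(f_a,f_b)$ for some $f_b$. Finally, let

$$\Phi_k=\mathrm{Pass}\Big(\{a\},\ \theta(a,L_a,W_a),\ \neg\mathrm{Race}\wedge\bigwedge_{1\le j<k}\neg\mathrm{Error}_j\Big).$$

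This is an ATL$_{sc}$ formula of depth $k$. Up to the names of its propositions, it depends only on $k$. The next proposition completes the proof of Theorem 5.

**Proposition 12.** *For every $d\ge1$, we have $\mathcal C_{\mathcal M}\models^d\Phi_k$ if, and only if, $\mathcal M$ accepts $1^d$.*

*Proof.* Suppose that $\mathcal M$ accepts $1^d$, and fix a finite accepting computation tree. Along a branch $\beta$, let $a$ write the following word.

- The marks $\#_j$ are at the positions congruent to $-1$ modulo $N_j$.
- For $j<k-1$, component $x_j$ counts the $j$-blocks modulo $K^{N_j}$.
- For all $j$ and $t$, we have $y_j(t+N_j)=x_j(t)$ and $h(t+d)=\beta_t$.
- Component $x_{k-1}$ lists the configurations $C_0,C_1,\dots$ on a path of the accepting tree. After a universal configuration $C_i$, it takes successor number $\beta_{(i+1)N-d}$.
- The only final letter ends the accepting configuration, and the run component is canonical.

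Values left unspecified are constant. The letter at position $t$ depends only on $t$ and on $\beta_0\dots\beta_{t-d}$. We may therefore define $f_a$ as follows: in round $t$, if all states up to position $t-d$ are main states, play that letter without ringing; otherwise ring, with a fixed letter.

This strategy meets the hypotheses of Lemma 9(2), so $\mathrm{Race}$ is false. For every $f_b$, the pair $(f_a,f_b)$ is calibrated and the word of $a$ is $k$-correct. By Lemma 11, every $\mathrm{Error}_j$ is false. Each outcome of $f_a$ is an outcome of some pair $(f_a,f_b)$, so by Lemma 10 no outcome fails the test of $a$. Thus $\Phi_k$ holds.

Conversely, let $f_a$ witness $\Phi_k$. Its outcomes avoid $\mathit{err}$, so it never rings along a branch. Fix a branch $\beta$. By Lemma 9(1), the pair $(f_a,g_\beta)$ is calibrated. By Lemma 10, the word of $a$ along $\beta$ is $1$-correct. If it is $j$-correct for some $j<k$, then $\neg\mathrm{Error}_j$ and Lemma 11 show that it is $(j+1)$-correct. So it is $k$-correct.

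Along every branch, $a$ therefore writes a finite computation $C_0,C_1,\dots$ of $\mathcal M$ on $1^d$, ending in an accepting configuration. By (g3) and (w1), a universal configuration $C_i$ is followed by its successor number $\beta_{(i+1)N-d}$.

Call a configuration *bad* if $\mathcal M$ does not accept from it, and suppose that $C_0$ is bad. We build a branch along which all configurations are bad. Since $f_a$ is $d$-delayed, the configurations $C_0,\dots,C_i$ are determined by $\beta_0\dots\beta_{(i+1)N-d-1}$. Suppose that this prefix has been chosen and that $C_i$ is bad. Then $C_i$ is not the last configuration. If it is existential, both its successors are bad. If it is universal, choose for $\beta_{(i+1)N-d}$ the number of a bad successor. Choose all other directions arbitrarily. Then $C_{i+1}$ is bad.

The computation along the resulting branch never reaches an accepting configuration, a contradiction. ∎

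**Remark 13.** Five agents suffice for every $k$. No test in $\mathrm{Diff}_j$ reads the letters of $p_{j+2},p_{j+3},\dots$, so the agents $p_j$ whose indices have the same parity can be merged. For $k=2$, three agents suffice, since $b$ and $p_1$ are always quantified together. After merging them, $\Phi_2$ reads

$$\langle a\rangle\,\mathbf G\Big(\neg P_1\wedge\big(\iota\to(\neg\langle b\rangle\mathbf G\neg P_2\wedge\neg\langle b\rangle\mathbf G\neg P_3)\big)\Big).$$

**Corollary 14.** *Given a fully observable game with three agents, deciding whether this fixed formula holds*

- *for some delay $d\ge1$ is $\Sigma^0_1$-complete;*
- *for all delays $d\ge1$ is $\Pi^0_1$-complete;*
- *for all sufficiently large delays is $\Sigma^0_2$-complete.*

*Proof.* The upper bounds hold because $\mathcal C\models^d\varphi$ is decidable. For the lower bounds, note that $\mathcal C_{\mathcal M}$ is computable from $\mathcal M$ and $c$. Given a Turing machine $Z$ started on the empty tape, consider the sets of those $d$ such that, respectively, $Z$ halts within $d$ steps, $Z$ does not halt within $d$ steps, and $Z$ produces no output at step $d$. Each set is decided in space $O(d)$, by a machine and with a constant that are computable from $Z$. Proposition 12 thus reduces halting, non-halting and finiteness of the output to the three problems. ∎

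**Corollary 15.** *For each $k\ge2$, there are a fixed fully observable game and a fixed ATL$_{sc}$ formula of depth $k$ for which model checking is $(k+1)$-EXPTIME-complete, the only input being the delay written in binary.*

*Proof.* Membership follows from Corollary 8. By padding, there is a $(k+1)$-EXPTIME-complete language $\Lambda\subseteq\{0,1\}^*$ decidable in time $O(\exp_{k+1}(n))$. The integers whose binary expansion is $1w$ with $w\in\Lambda$ form a set in $\mathsf E_k$, to which Theorem 5 applies. ∎

## 5 Restriction to ATL\*

The race of Section 4.2 is run against a strategy that remains in the context. We now show that without contexts, nesting quantifiers gives no spectra beyond those of Example 4. The argument extends the one given in [FKWZ25] for a single controller.

Let $L\subseteq(\Sigma_I\times\Sigma_O)^\omega$ be $\omega$-regular. In the *delay game* $\Gamma_d(L)$, Player I first provides $d+1$ letters of $\Sigma_I$. Then Players O and I alternately provide one letter of their own alphabet. Player O wins if the resulting pair of words is in $L$. These games are determined, and one can compute from $L$ a number $D$ such that the winner of $\Gamma_d(L)$ is the same for all $d\ge D$ [HKT12, KZ16].

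**Theorem 16.** *Given a game and an ATL$^*$ formula, one can compute $D$ such that the truth of the formula is the same for all delays $d\ge D$. The spectra of ATL$^*$ formulas, and those of ATL$^*_{sc}$ formulas of depth at most one, are exactly the finite and the cofinite sets.*

*Proof.* In ATL$^*$, the context is erased before each quantifier. By Lemma 6, the truth of a state formula after a history therefore depends only on $d$ and on the last state of that history. We show by induction on the formula that the set of states satisfying it is constant beyond a computable delay.

The only non-trivial case is $(\!|\mathrm{Agt}|\!)\langle A\rangle\psi$. Beyond a computable delay, the state subformulas of $\psi$ define fixed sets of states, so $\psi$ is a fixed LTL property of paths. For a state $q$, let $L_q$ consist of the words $(\alpha_0,o_1)(\alpha_1,o_2)\dots$ over $M^A\times O$ for which some path $q'_0q'_1\dots$ from $q$ has the following properties:

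- $q'_n\in o_n$ for all $n\ge1$;
- each step $n$ is produced by a move vector extending $\alpha_n$;
- the path violates $\psi$.

This language is effectively $\omega$-regular. In $\Gamma_d(L_q)$, Player I chooses $\alpha_n$ knowing $o_1\dots o_{n-d}$. Since the observation is uniform, Player I wins exactly when $A$ has $d$-delayed strategies enforcing $\psi$ from $q$. It remains to take the maximum of the bounds for the subformulas and for the languages $L_q$.

In the empty context, a formula of depth at most one is equivalent to an ATL$^*$ formula. Example 4 provides all finite and cofinite sets. ∎

## 6 Sampling instead of delay

Another uniform way of degrading the observation is to show it only at certain times. A *schedule* is a word $s\in\{0,1\}^\omega$. Under schedule $s$, the move of a strategy in round $n$ may depend only on $n$ and on the classes $[q_{i+1}]$ with $i<n$ and $s_i=1$. *Sampling with period $d$* is the schedule $(0^{d-1}1)^\omega$.

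**Theorem 17.** *Given a game and an ATL$^*_{sc}$ formula $\varphi$, the set of schedules under which $\varphi$ holds is effectively $\omega$-regular. The set of sampling periods under which it holds is effectively ultimately periodic.*

*Proof.* Add an agent $z$ with moves $0$ and $1$, and store its last move in the state. Two states $(q,1)$ and $(q',1)$ are equivalent when $q\sim q'$, and the states $(q,0)$ form one further class. The new game is uniform.

Let $f^s_z$ play $s_n$ in round $n$. Since $\varphi$ does not mention $z$, this strategy is never removed from the context. On the histories that follow it, the $0$-delayed strategies are exactly those allowed by schedule $s$. So $\varphi$ holds under $s$ if, and only if, it holds in the new game with delay $0$ and context $f^s_z$.

By Proposition 7, this means that a fixed alternating automaton accepts the tree whose nodes of depth $n$ are all labeled $s_n$. On such a tree, the directions in the transitions have no effect on acceptance. Erasing them gives an alternating parity automaton on words that recognizes the required set of schedules.

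Take a deterministic parity automaton for this set. Whether it accepts $(0^{d-1}1)^\omega$ depends only on the map that sends each state to the state reached, and the largest priority seen, when reading $0^{d-1}$. There are finitely many such maps, and the map for $d+1$ is computable from the map for $d$. The sequence of these maps is thus effectively ultimately periodic. ∎

## 7 Conclusion

Uniform observation makes ATL$_{sc}$ decidable for each given delay, but the answers for different delays can form any elementary set. From depth two on, each quantifier adds exactly one exponential. Without strategy contexts, or with sampling in place of delay, the dependence on the parameter can be described completely by an algorithm.

Our construction uses at least three agents and concurrent moves, and we have not determined the spectra of two-agent games or of turn-based games. Another case left open is that of observations released in batches every $d$ steps, as in the repeated games of [AMP91].
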